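# Generalized Linear Models with 1-Bit Measurements: A Short Proof of the Asymptotics of the Maximum Likelihood Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shah, Cardone, Rush and Dytso gave three conditions for consistency and asymptotic normality of the maximum likelihood estimator (MLE) in a generalized linear model (GLM) observed through 1-bit measurements. We give a one-page proof under these conditions, using Jensen's inequality, Chebyshev's inequality and Lyapunov's central limit theorem. The statement needs one correction: the likelihood must be maximized over a fixed neighborhood of the true parameter. For the global maximizer the statement is false, even with Gaussian data. We recover the global statement on compact parameter sets under an identifiability condition without which no estimator is consistent. For the Gaussian and Poisson examples of Shah et al., we recover it with no additional condition.

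**Keywords:** 1-bit measurements, exponential family, maximum likelihood, cumulant generating function, identifiability.

## 1. Introduction

Low-power sensors, coarse analog-to-digital converters and current-status surveys all report only whether a quantity exceeds a threshold. Shah et al. [1] model such data by thresholding independent samples from an exponential family whose natural parameters are linear in an unknown vector. Their main theorem asserts that the MLE is consistent and asymptotically normal if the third moments are bounded, the design is bounded, and the average Fisher information matrix (FIM) has a positive definite limit.

The proof in [1] verifies six groups of conditions, involving seven truncation sets, and leaves the limit argument to a theorem of Bradley and Gart [2]. We replace both parts by a direct argument.

The log-likelihood ratio of one bit is a conditional cumulant generating function minus an unconditional one. Its first three derivatives are therefore controlled by a single conditional exponential moment. This moment may be large when the observed bit is rare, but averaging over the bit removes the conditioning. The thresholds then disappear from the estimates, and no truncation is needed.

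### 1.1. Relevant literature

Expanding the likelihood equation under a dominated third derivative is Cramér's method [3], and the last part of our proof follows it. Theories for non-identically distributed data appear in [2], [4], [5], and uncensored GLMs are treated in [6]. The expression of incomplete-data likelihood derivatives through conditional cumulants goes back at least to Sundberg [7], who studied the i.i.d. case; see also [8]. What we add is a short derivation of the required domination, uniformly over the design and thresholds, from the conditions of [1].

Hjort and Pollard [9] give very short proofs for concave log-likelihoods, but the model of [1] need not be concave. The recent analysis of the scalar 1-bit MLE in [10] allows adaptive thresholds, but assumes identifiability and bit probabilities bounded away from 0 and 1.

Our global result uses square roots of likelihood ratios in the manner of Ibragimov and Has'minskii [11]. Its identifiability condition is Kakutani's criterion [12], whose least squares analogue was studied by Wu [13]. The concave parametrizations in our examples are classical [14].

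### 1.2. Our Contributions and Paper Outline

1. Section 2 sets up the model and the likelihood identity.
2. Section 3 states the results. Theorem 1 is the theorem of [1] with the necessary correction, and **Appendices A and B contain its entire proof**. Proposition 2 shows that two stronger readings of that theorem are false. Theorem 2 is a supplement on the global maximizer.
3. Section 4 obtains the global statement for all the examples of [1].

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and for the induced norms of matrices and multilinear forms. The symbol $\mathbb E_\theta$ denotes expectation under $\theta$; without a subscript, expectations and probabilities refer to the true parameter $\theta_0$. The letter $C$ denotes positive constants that do not depend on $i$, $n$ or the data. "With high probability" (w.h.p.) means with probability tending to one, and consistency is in probability.

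## 2. Problem Formulation

Let $X_1,X_2,\dots$ be independent real random variables with densities

$$p_{X_i}(x;\theta)=h(x)\exp\big(\langle V_i\theta,T_x\rangle-\phi(V_i\theta)\big),\qquad \theta\in\Theta\subseteq\mathbb R^k,$$

with respect to a common dominating measure. Here $T_x\in\mathbb R^d$, the $d\times k$ matrices $V_i$ are known, and $\phi$ is the log-partition function. As is implicit in [1], $\theta_0$ is an interior point of $\Theta$.

For fixed thresholds $\tau_i$, we observe $B_i=1$ if $X_i\le\tau_i$ and $B_i=-1$ otherwise. Let $P_{B_i}(b;\theta)$ be the probability that $B_i=b$. An outcome that has probability zero for one parameter has probability zero for all, and we ignore such outcomes. The log-likelihood is

$$\ell_n(\theta)=\sum_{i=1}^n\log P_{B_i}(B_i;\theta),$$

and $\hat\theta_n$ denotes any maximizer of $\ell_n$ over $\Theta$.

Put $Y_i=V_i^TT_{X_i}$. The form of the density gives

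$$\frac{p_{X_i}(X_i;\theta_0+u)}{p_{X_i}(X_i;\theta_0)}=\frac{e^{u^TY_i}}{\mathbb E\,e^{u^TY_i}}.\tag{1}$$

Taking the conditional expectation given $B_i$, we obtain

$$f_i(u):=\log\frac{P_{B_i}(B_i;\theta_0+u)}{P_{B_i}(B_i;\theta_0)}=\log\mathbb E\big[e^{u^TY_i}\mid B_i\big]-\log\mathbb E\,e^{u^TY_i}.\tag{2}$$

We use the following standard fact, obtained by differentiating under the integral sign.

**(F)** Let $Y$ have law $Q$, and let $K(u)=\log\mathbb E_Q\,e^{u^TY}$ be finite on an open set. Then $K$ is smooth there. Its first three derivatives at $u$ are the mean, covariance and third central moment of the tilted law $Q_u(dy)=e^{u^Ty-K(u)}Q(dy)$.

## 3. Main Result

### 3.1. Fisher Information

The following formula is from [1]. We rederive it from (2) in Appendix A.

**Proposition 1.** *The scores $\nabla f_i(0)$ have mean zero, and the FIM at $\theta_0$ satisfies*

$$J_n:=\sum_{i=1}^n\mathsf{Cov}(\nabla f_i(0))=-\sum_{i=1}^n\mathbb E\,\nabla^2f_i(0)=\sum_{i=1}^nV_i^T\,\mathsf{Cov}\big(\mathbb E[T_{X_i}\mid B_i]\big)\,V_i .$$

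### 3.2. Consistency and Asymptotic Normality of the MLE

**Theorem 1.** *Assume that:*

1. *$\sup_i\mathbb E_\theta\|T_{X_i}\|^3<\infty$ for each $\theta$ in a neighborhood of $\theta_0$;*
2. *$\sup_i\|V_i\|<\infty$;*
3. *$J_n/n$ converges to a positive definite matrix $J$.*

*Then there is a closed ball $U\subseteq\Theta$ centered at $\theta_0$, of positive radius independent of $n$, such that any maximizer $\tilde\theta_n$ of $\ell_n$ over $U$ is consistent and*

$$\sqrt n\,(\tilde\theta_n-\theta_0)\xrightarrow{d}\mathcal N(0,J^{-1}).\tag{3}$$

*Moreover, w.h.p., $\tilde\theta_n$ is the only maximizer and the only stationary point of $\ell_n$ in $U$, and $\ell_n<\ell_n(\theta_0)$ on the boundary of $U$.*

The proof is in Appendix B. By uniqueness, every consistent root of the likelihood equation satisfies (3). Likewise, $\hat\theta_n$ is consistent and satisfies (3) if and only if it lies in $U$ w.h.p.

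**Remark 1.** In [1], the parameter in condition 1 is not specified, and the resulting bounds are used for all $\theta\in\Theta$. We require the condition only near $\theta_0$, with no uniformity in $\theta$. If the natural parameter space $\{\phi<\infty\}$ is open, it suffices to assume it at $\theta_0$ alone (Appendix C). The proof of Theorem 1 in fact uses only first moments at $2^k$ parameter values, and it applies unchanged to any quantizers with finitely many levels.

**Remark 2.** The proof in [1] bounds the scores by a deterministic constant, which conditions 1–3 do not provide. For example, take $X_i\sim\mathcal N(\theta,1)$, with $\tau_i=0$ for odd $i$ and $\tau_i=i$ for even $i$. The conditions hold, but the score at $B_i=-1$ is at least $\tau_i-\theta_0$. This is why we use a random bound.

The next result, proved in Appendix D, shows that neither of the two neighborhoods in Theorem 1 can be dispensed with in general.

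**Proposition 2.**

*(a) There is a Gaussian model on a compact interval $\Theta$ that satisfies conditions 1–3 at every parameter, yet has two distinct interior parameters giving the same law of $(B_i)_{i\ge1}$. No estimator is consistent at both. Hence [1, Theorem 1], read literally for the global maximizer, is false.*

*(b) There is a model satisfying conditions 2 and 3, and condition 1 at $\theta_0$ only, in which (3) fails for every choice of $U$.*

To exclude the obstruction in (a), define the pseudometric

$$D_n(\theta,\theta')=\Big(\sum_{i=1}^n\sum_{b=\pm1}\big(\sqrt{P_{B_i}(b;\theta)}-\sqrt{P_{B_i}(b;\theta')}\big)^2\Big)^{1/2}.$$

**Theorem 2.** *Assume conditions 1–3 and one of the following.*

*(a) The model is defined on a set $\Omega\supseteq\Theta$ on which $\ell_n$ becomes concave after a homeomorphic change of variables onto a convex set.*

*(b) The set $\Theta$ is compact, the model is defined and satisfies condition 1 on an open set containing $\Theta$, condition 3 holds at every point of $\Theta$, and*

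$$D_n(\theta,\theta_0)\to\infty\quad\text{for each }\theta\in\Theta\setminus\{\theta_0\}.\tag{4}$$

*Then, w.h.p., $\hat\theta_n$ exists and equals $\tilde\theta_n$. In particular, it is consistent and satisfies (3).*

*Conversely, (4) holds whenever some estimator is consistent at every point of $\Theta$.*

The proof is in Appendix E. No rate of divergence is required in (4). Thus, under the other assumptions of (b), the conclusion of [1] holds for the global maximizer whenever consistent estimation on $\Theta$ is possible at all.

## 4. Examples

We check assumption (a) of Theorem 2 for the models of [1]. In each of them condition 1 follows from condition 2, so conditions 2 and 3 suffice for the global MLE. We use the fact that the distribution and survival functions of a log-concave density on $\mathbb R$ are log-concave [15].

### 4.1. Example 1: Gaussian Distribution

Let $X_i\sim\mathcal N(w_i\alpha,\sigma^2)$, and let $\Phi$ be the standard normal distribution function. Then

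$$P_{B_i}(b;\theta)=\Phi\Big(b\Big(\frac{\tau_i}{\sigma}-w_i\frac{\alpha}{\sigma}\Big)\Big).$$

- *Case 1: unknown mean.* The log-likelihood is concave in $\theta=\alpha$.
- *Case 2: unknown variance.* Subtract the known mean from $X_i$ and $\tau_i$. With $\theta=1/\sigma^2$, the log-likelihood is concave in $\sqrt\theta\in(0,\infty)$.
- *Case 3: both unknown.* With $\theta=(\alpha/\sigma^2,1/\sigma^2)$, the log-likelihood is concave in $(\alpha/\sigma,1/\sigma)$. This change of variables is a homeomorphism of $\mathbb R\times(0,\infty)$.

### 4.2. Example 2: Poisson Distribution

Let $X_i\sim\text{Poisson}(e^{v_i\theta})$ and $m_i=\lfloor\tau_i\rfloor\ge0$. The Poisson–gamma identity gives

$$P_{B_i}(1;\theta)=\int_{v_i\theta}^\infty\frac{\exp((m_i+1)t-e^t)}{m_i!}\,dt .$$

The integrand is a log-concave probability density on $\mathbb R$. Both bit probabilities are therefore log-concave in $\theta$, and $\ell_n$ is concave.

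## 5. Conclusion

One bound on conditional cumulants gives consistency and asymptotic normality of the local MLE under the conditions of [1]. Those conditions do not control the global maximizer, because they do not imply identifiability. The global statement holds for the Gaussian and Poisson models of [1], and for identifiable compact models that satisfy the conditions throughout.

## Appendix A. Proof of Proposition 1

By (2) and (F),

$$\nabla f_i(0)=\mathbb E[Y_i\mid B_i]-\mathbb EY_i,\qquad \nabla^2f_i(0)=\mathsf{Cov}(Y_i\mid B_i)-\mathsf{Cov}(Y_i).$$

The first expression has mean zero and covariance $\mathsf{Cov}(\mathbb E[Y_i\mid B_i])$. By the law of total covariance, the second has mean $-\mathsf{Cov}(\mathbb E[Y_i\mid B_i])$. Sum over $i$ and substitute $Y_i=V_i^TT_{X_i}$. ∎

## Appendix B. Proof of Theorem 1

**Lemma 1.** *Under conditions 1 and 2, there are $r>0$ and random variables $W_i$, each a function of $B_i$, such that $\sup_i\mathbb EW_i^3<\infty$ and*

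$$\|\nabla^mf_i(u)\|\le W_i\qquad\text{for }\|u\|\le r,\quad m=1,2,3.$$

*Proof.* Choose $r\in(0,1]$ so that the cube $\theta_0+[-9r,9r]^k$ lies in $\Theta$ and in the neighborhood of condition 1. For each vertex $u\in\{-9r,9r\}^k$, (1) and Jensen's inequality give

$$\mathbb E\,e^{u^TY_i}=\frac1{\mathbb E_{\theta_0+u}\,e^{-u^TY_i}}\le\exp\big(u^T\mathbb E_{\theta_0+u}Y_i\big)\le C,$$

where the last step uses conditions 1 and 2. For every $y$, some vertex satisfies $u^Ty\ge9r\|y\|$. Summing over the vertices therefore gives

$$\sup_i\mathbb E\,e^{9r\|Y_i\|}<\infty.\tag{5}$$

Let $Q$ be the law of $Y_i$, or its conditional law given $B_i$. Take $\|u\|\le r$ and $m\in\{1,2,3\}$. We have $\|y\|^m\le6r^{-3}e^{r\|y\|}$, and Jensen's inequality gives $1/\mathbb E_Qe^{u^TY}\le\mathbb E_Qe^{r\|Y\|}$. Hence

$$\mathbb E_{Q_u}\|Y\|^m\le6r^{-3}\,\mathbb E_Qe^{2r\|Y\|}\;\mathbb E_Qe^{r\|Y\|}\le6r^{-3}\,\mathbb E_Qe^{3r\|Y\|},\tag{6}$$

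where the last step applies Jensen's inequality to each factor. Centering multiplies an $m$-th absolute moment by at most $2^m\le8$. By (2) and (F), we may therefore take

$$W_i=48r^{-3}\Big(\mathbb E\big[e^{3r\|Y_i\|}\mid B_i\big]+\mathbb E\,e^{3r\|Y_i\|}\Big).$$

The conditional Jensen inequality gives $\mathbb EW_i^3\le(96r^{-3})^3\,\mathbb E\,e^{9r\|Y_i\|}$, which is bounded by (5). ∎

*Proof of Theorem 1.* Let $g_n=\frac1n\sum_{i=1}^nf_i$ and $s_n=\nabla g_n(0)$. By Proposition 1 and Lemma 1, the scores are independent and centered, their third moments are bounded, and their average covariance tends to $J$. Lyapunov's central limit theorem, applied to each linear functional, gives

$$\sqrt n\,s_n\xrightarrow{d}\mathcal N(0,J).\tag{7}$$

The variables $W_i$ and the entries of $\nabla^2f_i(0)$ have bounded variances, and $\mathbb E\nabla^2g_n(0)=-J_n/n\to-J$. By independence and Chebyshev's inequality,

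$$\varepsilon_n:=\|\nabla^2g_n(0)+J\|+\Big|\frac1n\sum_{i=1}^n(W_i-\mathbb EW_i)\Big|\to0\quad\text{in probability}.$$

Put $M=\sup_i\mathbb EW_i$. The bound on third derivatives in Lemma 1 yields

$$\|\nabla^2g_n(u)+J\|\le\varepsilon_n+M\|u\|\qquad\text{for }\|u\|\le r.\tag{8}$$

Let $\lambda$ be the smallest eigenvalue of $J$, and let $U$ have radius $\delta=\min\{r,\lambda/(4M)\}$. We work on the event

$$\varepsilon_n\le\lambda/4,\qquad\|s_n\|<\lambda\delta/4,$$

which holds w.h.p. By (8), all eigenvalues of $\nabla^2g_n(u)$ are at most $-\lambda/2$ for $\|u\|\le\delta$. Thus $g_n$ is strictly concave on this ball, and

$$g_n(u)\le\|s_n\|\,\|u\|-\tfrac\lambda4\|u\|^2 .$$

In particular, $g_n(u)<0$ when $\|u\|=\delta$. The maximizer $u_n=\tilde\theta_n-\theta_0$ has $g_n(u_n)\ge g_n(0)=0$, so

$$\|u_n\|\le4\|s_n\|/\lambda<\delta.\tag{9}$$

It is therefore interior, and by strict concavity it is the unique maximizer and stationary point. By (7) and (9), $\sqrt n\,u_n$ is bounded in probability, which proves consistency.

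Finally, integrate (8) along the segment from $0$ to $u_n$ and use $\nabla g_n(u_n)=0$. This gives

$$\sqrt n\,\|Ju_n-s_n\|\le(\varepsilon_n+M\|u_n\|)\,\sqrt n\,\|u_n\|\to0\quad\text{in probability}.$$

Together with (7), this proves (3). ∎

## Appendix C. Proof of the Claim in Remark 1

Suppose that $N=\{\phi<\infty\}$ is open, condition 2 holds, and condition 1 holds at $\theta_0$. The points $\eta_i=V_i\theta_0$ are bounded. Convexity of $\phi$ gives

$$\phi(\eta_i)\le\phi(\eta_1)+\langle\eta_i-\eta_1,\mathbb ET_{X_i}\rangle\le C.$$

By Fatou's lemma, the closure of $\{\eta_i\}$ is a compact subset of $N$, so it has a compact neighborhood in $N$. The third moment of $\|T\|$ is continuous in the natural parameter on $N$, and hence bounded on this neighborhood. By condition 2, the neighborhood contains every $V_i\theta$ once $\theta$ is close enough to $\theta_0$. ∎

## Appendix D. Proof of Proposition 2

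**(a)** Take

$$\Theta=[-1,1],\quad h(x)=e^{x-5x^2/8},\quad T_x=-x^2/2,\quad V_i=(-1)^i,\quad\tau_i=-1.$$

Then $X_i\sim\mathcal N(1/\gamma_i,1/\gamma_i)$ with $\gamma_i=5/4+(-1)^i\theta$. Conditions 1 and 2 hold for all $|\theta|<5/4$, and uniformly on $\Theta$. Moreover,

$$P_{B_i}(1;\theta)=q(\gamma_i),\qquad q(\gamma)=\Phi\big(-\sqrt\gamma-1/\sqrt\gamma\big).$$

The limiting average information is

$$J(\theta)=\frac12\sum_{\pm}\frac{q'(5/4\pm\theta)^2}{q(5/4\pm\theta)\,\big(1-q(5/4\pm\theta)\big)}.$$

It is positive, because $q'$ vanishes only at $1$ and the numbers $5/4\pm\theta$ cannot both equal $1$. Thus condition 3 holds everywhere.

At $\theta=\pm3/4$, every $\gamma_i$ is $2$ or $1/2$. Since $q(2)=q(1/2)$, the two parameters give the same law of the bits.

**(b)** Take

$$\Theta=[\tfrac12,\tfrac32],\quad\theta_0=1,\quad h(x)=\frac{e^{-x}}{1+x^8},\quad T_x=(x,-x^2)^T,\quad V_i=(1,a_i)^T,\quad\tau_i=0,$$

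with $a_i\in(0,1/i]$ chosen below. The density of $X_i$ is proportional to $e^{(\theta-1)x-\theta a_ix^2}/(1+x^8)$.

At $\theta_0$ these densities are symmetric and have bounded sixth moments, so condition 1 holds there. The information in $B_i$ is $(\mathbb E|X_i|)^2$, which has a positive limit by dominated convergence. Thus conditions 2 and 3 also hold.

Suppose $1/i\le|\theta-1|\le1/2$. The half-line on which $(\theta-1)x\le0$ has unnormalized mass at most $\int_0^\infty(1+x^8)^{-1}dx$. The other half-line has mass at least

$$\int_0^\infty\frac{e^{x/i-3a_ix^2/2}}{1+x^8}\,dx,$$

which tends to infinity as $a_i\downarrow0$. Choose $a_i$ so small that the first half-line has probability at most $4^{-i}$ for all such $\theta$.

Under $\theta_0$ the bits are fair, so w.h.p. both values occur among the indices $n/2<i\le n$. On this event, every $\theta$ with $|\theta-1|\ge2/n$ has likelihood less than $4^{-n/2}=2^{-n}$, which is the likelihood at $\theta_0$. Hence $\sqrt n(\tilde\theta_n-\theta_0)\to0$ in probability, and (3) fails. ∎

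## Appendix E. Proof of Theorem 2

For the direct statement, it suffices to show that w.h.p. $\ell_n<\ell_n(\theta_0)$ on $\Theta\setminus U$.

### E.1. Assumption (a)

The set $\{\theta\in\Omega:\ell_n(\theta)\ge\ell_n(\theta_0)\}$ is homeomorphic to a convex set, so it is connected. It contains $\theta_0$, and by Theorem 1 it misses the boundary of $U$ w.h.p. It then lies inside $U$.

### E.2. Assumption (b)

Put $Z_n(\theta)=\exp\big(\tfrac12(\ell_n(\theta)-\ell_n(\theta_0))\big)$. Write $D_n^2(\theta,\theta_0)=\sum_{i\le n}H_i(\theta)$, where $H_i$ is the contribution of the $i$-th bit. By independence,

$$\mathbb EZ_n(\theta)=\prod_{i=1}^n\big(1-\tfrac12H_i(\theta)\big)\le e^{-D_n^2(\theta,\theta_0)/2}.\tag{10}$$

Fix $\theta_1\in\Theta\setminus\{\theta_0\}$. We show that w.h.p. $Z_n<1$ on a neighborhood of $\theta_1$ in $\Theta$. This suffices, since finitely many such neighborhoods cover the compact set $\Theta\setminus\operatorname{int}U$.

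Below, constants may depend on $\theta_1$, and $n$ is large. Apply Lemma 1 at $\theta_1$, using the open set in (b) as the parameter set. By (5) and (6), there is a closed ball $G$ of radius $\rho>0$ around $\theta_1$, not containing $\theta_0$, such that

$$\sup_i\sup_{\theta\in G}\mathbb E_\theta\|Y_i\|^2<\infty.\tag{11}$$

*Step 1: separation within $G$.* Let $q_i(\theta)=P_{B_i}(1;\theta)$, and let $S_i$ be the score at $\theta_1$. For a unit vector $v$, we have $\mathbb E_{\theta_1}|v^TS_i|=2|v^T\nabla q_i(\theta_1)|$. The Cauchy–Schwarz inequality and Lemma 1 give

$$\big(v^TJ_n(\theta_1)v\big)^2\le\sum_{i=1}^n\mathbb E_{\theta_1}|v^TS_i|^3\;\sum_{i=1}^n\mathbb E_{\theta_1}|v^TS_i|\le Cn\sum_{i=1}^n|v^T\nabla q_i(\theta_1)|.$$

By condition 3, the last sum is at least $2cn$ for some $c>0$ independent of $v$. Also,

$$\nabla^2q_i(\theta)=\mathbb E_\theta\big[(\mathbf 1\{B_i=1\}-q_i(\theta))(Y_i-\mathbb E_\theta Y_i)(Y_i-\mathbb E_\theta Y_i)^T\big],$$

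which is uniformly bounded on $G$ by (11). For $\theta,\theta'\in G$, Cauchy–Schwarz and Taylor's formula now give

$$\sqrt n\,D_n(\theta,\theta')\ge\sum_{i=1}^n|q_i(\theta)-q_i(\theta')|\ge(2c-C\rho)\,n\,\|\theta-\theta'\|.$$

After shrinking $\rho$, we obtain

$$D_n(\theta,\theta')\ge c\sqrt n\,\|\theta-\theta'\|\qquad\text{for }\theta,\theta'\in G.\tag{12}$$

*Step 2: bounding a maximum by an integral.* Let $F=\{\theta\in\Theta:\|\theta-\theta_1\|\le\rho/2\}$, and let $F_n\subseteq G$ be its closed $n^{-1/2}$-neighborhood. The first term on the right of (2) is convex. By (F) and (11), all eigenvalues of $\nabla^2\ell_n$ are therefore at least $-Cn$ on $G$.

For $\theta\in F$, it follows that $\ell_n(\theta+u)\ge\ell_n(\theta)-C/2$ whenever $\|u\|\le n^{-1/2}$ and $u^T\nabla\ell_n(\theta)\ge0$. These $u$ fill at least half of a ball of radius $n^{-1/2}$, so

$$\sup_FZ_n\le Cn^{k/2}\int_{F_n}Z_n(\theta)\,d\theta.\tag{13}$$

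*Step 3: taking expectations.* Let $\theta_n^*$ minimize $D_n(\cdot,\theta_0)$ over $F_n$, and call the minimum $d_n$. We claim that $d_n\to\infty$. Otherwise, along a subsequence, $d_n\le C$ and $\theta_n^*\to\theta^*\in F$. Since $D_m$ is continuous and $D_m\le D_n$ for $m\le n$, we would have $D_m(\theta^*,\theta_0)\le C$ for every $m$. This contradicts (4).

For $\theta\in F_n$, the triangle inequality gives $D_n(\theta,\theta_n^*)\le2D_n(\theta,\theta_0)$. Combining this with (12) and $D_n(\theta,\theta_0)\ge d_n$, we get

$$D_n^2(\theta,\theta_0)\ge\tfrac12d_n^2+\tfrac18c^2n\|\theta-\theta_n^*\|^2 .$$

By (10) and (13),

$$\mathbb E\sup_FZ_n\le Ce^{-d_n^2/4}\int_{\mathbb R^k}e^{-c^2\|t\|^2/16}\,dt\to0 .$$

Markov's inequality shows that $\sup_FZ_n<1$ w.h.p., as required.

### E.3. Necessity of (4)

Suppose an estimator is consistent at both $\theta_0$ and $\theta\ne\theta_0$. Let $A_n$ be the event that it is closer to $\theta_0$ than to $\theta$. Applying Cauchy–Schwarz on $A_n$ and on its complement gives

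$$\mathbb EZ_n(\theta)\le\sqrt{\Pr\nolimits_\theta(A_n)}+\sqrt{\Pr\nolimits_{\theta_0}(A_n^c)}\to0.$$

Every factor of the product in (10) is positive, so the product can tend to zero only if $\sum_iH_i(\theta)=\infty$. This is (4). ∎
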